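\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}[1]{\xrightarrow{#1}}
\newcommand{\out}[1]{\langle #1\rangle}

\title{A short proof of a small-gain theorem for\\
open metric transition systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Model-Based Design, one needs to know whether a feedback loop stays close to its model when its components are replaced by similar ones. Abbas and Fainekos addressed this with a small-gain theorem that combines simulation functions of two components into one for their loop. We prove their theorem with one chain of inequalities, using no continuity, no compactness and no exchange of infima. The theorem was stated for non-increasing gains, and its hypotheses, as printed, cannot all hold. Our proof works under weaker hypotheses that can. The same chain handles gains of any shape, provided the two component errors can be minimized jointly. A finite example shows that this proviso cannot be omitted, even for identity gains.
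\end{abstract}

\section{Introduction}

Model-Based Design proceeds from a simple \textbf{nominal system}, which can be verified, to a more detailed \textbf{derived system}, which can be implemented. The outputs of the two differ in value and in timing. To carry guarantees from one to the other, these differences must be bounded. A \emph{Space-Time Approximate Simulation} (STAS) function \cite{JP,AF} is a Lyapunov-like certificate for such a bound.

When the system is a feedback loop, we would like to assemble its certificate from those of its components. The main result of Abbas and Fainekos \cite[Thm.~4.1]{AF} does this for \emph{Open Metric Transition Systems} (OMTS). It combines two STAS functions through a monotone map $h$, under a small gain condition on three functions $g,\gamma_1,\gamma_2$. The proof in \cite{AF} transforms a nested supremum and infimum. It moves each $\gamma_i$ inside an infimum, merges two infima by a compactness argument, and then moves $g$ through the supremum and the merged infimum.

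In this paper, we show that all three steps can be avoided. We fix one transition of the nominal loop and distribute $g$ over $h$ at once, after which only numbers remain to be compared. Section~\ref{sec:omts} gives the definitions. Section~\ref{sec:comp} proves Theorem~\ref{thm:main} from the definitions alone. Its case~(i), for non-increasing $\gamma_i$, contains the theorem of \cite{AF}.

That theorem has a defect: non-increasing gains cannot satisfy its small gain condition on the whole half-line, so it is vacuous as printed. Our proof does not rely on this, and we also treat the evident amendment, in which the gains are non-decreasing. The amended statement is false (Proposition~\ref{prop:example}). It becomes true if the two component errors can be minimized jointly, and this is case~(ii) of Theorem~\ref{thm:main}. For the particular linear gains proposed in \cite[Thm.~4.2]{AF} for bounded STAS functions, no such addition is needed (Corollary~\ref{cor:linear}).

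\textbf{Notation.} We write $\R_+=[0,\infty)$ and $q_{ij}=(q_i,q_j)$. Suprema and infima are taken in $[0,\infty]$, so $\inf\emptyset=\infty$.

\section{Simulation of Open Metric Transition Systems}
\label{sec:omts}

We recall the parts of the framework of \cite{AF} that the theorem uses.

\subsection{Systems and STAS functions}

A Metric Transition System (MTS) \cite{GP,JP} has a metric state space $Q$, a set of initial states, a label set with a pseudo-metric $d$, transitions $q\trans{\sigma}q'$, and an output map $q\mapsto\out{q}$ into a metric space $(\Pi,d_\Pi)$. In \cite{AF}, successor sets are also required to be compact. We do not need this.

An OMTS, in the form used for feedback, is an MTS whose label set is a product $\Sigma=\Sigma_u\times\Sigma_\chi$ of inputs and chronological components, together with a \emph{port map} $p$ from transitions to $\Sigma$. The set $\Sigma_\chi$ has its own pseudo-metric $d_\chi$.

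\begin{definition}[STAS function \cite{JP,AF}]
Let $T$ and $\hat T$ be MTS with the same labels and output space, and let $\tau\ge0$. A function $W:Q\times\hat Q\to[0,\infty]$ is a \textbf{$\tau$-STAS function of $T$ by $\hat T$} if, for all $(q,r)\in Q\times\hat Q$,
\begin{itemize}
\item[A0)] $W(q,r)\ge d_\Pi(\out{q},\out{r})$;
\item[A1)] for every transition $q\trans{\sigma}q'$,
\[
W(q,r)\ge\inf\{W(q',r') : r\trans{\sigma'}r',\ d(\sigma,\sigma')\le\tau\}.
\]
\end{itemize}
\end{definition}

\subsection{Feedback interconnection}

\begin{definition}[Feedback \cite{AF}]
Let $T_1,T_2$ be OMTS with label set $\Sigma$. Let $E(q_{12})$ be the set of all pairs $e=(e_1,e_2)$, where $e_i=(q_i\trans{\sigma_i}q_i')$ is a transition of $T_i$ out of $q_i$. Call $e$ \emph{compatible} if $\sigma_1=p_2(e_2)$, $\sigma_2=p_1(e_1)$, and $\sigma_1,\sigma_2$ have the same chronological component $\chi(e)$. Let $C(q_{12})$ be the set of compatible pairs.

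The loop $T_1\circ T_2$ is the MTS with the transitions $q_{12}\trans{\chi(e)}q_{12}'$ for $e\in C(q_{12})$. Its states, initial states and outputs are pairs of those of $T_1$ and $T_2$. Its output distance is a fixed non-decreasing function $\tilde h$ of the two output distances.
\end{definition}

\subsection{Problem formulation}

Let $T_1,\dots,T_4$ be OMTS with label set $\Sigma$. Let $V_{13}$ be a $\tau_{13}$-STAS function of $T_1$ by $T_3$, and $V_{24}$ a $\tau_{24}$-STAS function of $T_2$ by $T_4$. Put $\tau=\min(\tau_{13},\tau_{24})$ and
\[
V(q_{12},q_{34})=h\big(V_{13}(q_1,q_3),V_{24}(q_2,q_4)\big),
\]
where $h:[0,\infty]^2\to[0,\infty]$ is non-decreasing in each argument. When is $V$ a $\tau$-STAS function of $T_1\circ T_2$ by $T_3\circ T_4$?

\section{Compositionality}
\label{sec:comp}

\subsection{The small-gain theorem}

Fix states $q_{12}$ and $q_{34}$, which we suppress from the notation. For $e\in E$, the best errors that $T_3$ and $T_4$ can achieve in isolation are
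\begin{align*}
u_1(e)&=\inf\{V_{13}(q_1',q_3'): q_3\trans{\sigma}q_3',\ d(\sigma_1,\sigma)\le\tau_{13}\},\\
u_2(e)&=\inf\{V_{24}(q_2',q_4'): q_4\trans{\sigma}q_4',\ d(\sigma_2,\sigma)\le\tau_{24}\}.
\end{align*}
These are called $\underline V_{13}$ and $\underline V_{24}$ in \cite{AF}. For $e\in C$, the \emph{responses} of the derived loop form the set
\[
S(e)=\{q_{34}' : q_{34}\trans{\chi'}q_{34}',\ d_\chi(\chi(e),\chi')\le\tau\},
\]
and the best errors of the two components over these responses are
\begin{align*}
a_1(e)&=\inf\{V_{13}(q_1',q_3'): q_{34}'\in S(e)\},\\
a_2(e)&=\inf\{V_{24}(q_2',q_4'): q_{34}'\in S(e)\}.
\end{align*}
Finally, let $M_1=\sup V_{13}$ and $M_2=\sup V_{24}$, the suprema being over all states. We do not assume that they are finite.

\begin{theorem}
\label{thm:main}
Let $g,\gamma_1,\gamma_2:\R_+\to\R_+$, with $g$ non-decreasing. Suppose that for all $q_{12},q_{34}$ and all $e\in C$,
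\begin{align}
\sup_{f\in E}h(u_1(f),u_2(f))&\ge g\Big(\sup_{f\in C}h(u_1(f),u_2(f))\Big),
\label{eq:g}\\
u_i(e)&\ge\gamma_i(a_i(e)),\quad i=1,2.
\label{eq:gamma}
\end{align}
Suppose also that
\begin{itemize}
\item[(a)] $V(q_{12},q_{34})\ge d_\Pi(\out{q_{12}},\out{q_{34}})$ for all $q_{12},q_{34}$;
\item[(b)] $g(h(x,y))=h(g(x),g(y))$ for all $x,y\in\R_+$;
\item[(c)] (small gain) $g(\gamma_i(x))\ge x$ for all real $x\in[0,M_i]$, $i=1,2$.
\end{itemize}
Then $V$ is a $\tau$-STAS function of $T_1\circ T_2$ by $T_3\circ T_4$ in each of the following two cases:
\begin{itemize}
\item[(i)] $\gamma_1$ and $\gamma_2$ are non-increasing;
\item[(ii)] the errors can be minimized jointly, meaning that for all $q_{12},q_{34}$ and $e\in C$,
\[
\inf_{s\in S(e)}V(q_{12}',s)=h(a_1(e),a_2(e)).
\]
\end{itemize}
\end{theorem}

We comment on the hypotheses first. As in \cite{AF}, $g$ and $\gamma_i$ are functions of a real variable, so a hypothesis that evaluates them includes the finiteness of their arguments. In particular, $a_i(e)<\infty$ in \eqref{eq:gamma}.

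Theorem~4.1 of \cite{AF} has the same conclusion. It assumes \eqref{eq:g} and \eqref{eq:gamma}, which are its inequalities (7)--(9), together with (a), (b), (c) and (i).\footnote{We take the infima in (8) and (9) of \cite{AF} over the responses of the derived loop, in line with its equation (12), which gives them a common index set. One could instead let each component use any label occurring in the ball $B_\tau^{34}$ of \cite{AF}. This can only lower the $a_i$, and the proof of case~(i) is then unchanged as long as a response exists. The printed statement holds on either reading, by \eqref{eq:vacuous}.} It further assumes that $h$, $V$ and the $\gamma_i$ are continuous, that successor sets are compact, that $\gamma_i(x)\le x\le g(x)$, and that (c) holds for all real $x$. So it is a special case of Theorem~\ref{thm:main}(i).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition A0 is (a). For A1, fix $q_{12}$, $q_{34}$ and $e\in C$, and write $u_i,a_i,S$ for $u_i(e),a_i(e),S(e)$. Since $a_i$ is finite, $S$ is non-empty, and so $a_i\le M_i$.

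By A1 for the components, $u_1(f)\le V_{13}(q_1,q_3)$ and $u_2(f)\le V_{24}(q_2,q_4)$ for all $f\in E$. Hence the left side of \eqref{eq:g} is at most $V(q_{12},q_{34})$. As $g$ and $h$ are non-decreasing, \eqref{eq:g}, \eqref{eq:gamma} and (b) give in turn
\begin{align}
V(q_{12},q_{34})&\ge g\big(h(u_1,u_2)\big)\notag\\
&\ge g\big(h(\gamma_1(a_1),\gamma_2(a_2))\big)\notag\\
&=h\big(g(\gamma_1(a_1)),g(\gamma_2(a_2))\big).
\label{eq:chain}
\end{align}

In case (i), $g(\gamma_i(a_i))\ge g(\gamma_i(x))\ge x$ for every real $x\in[a_i,M_i]$, so $g(\gamma_i(a_i))\ge M_i$. Thus \eqref{eq:chain} is at least $h(M_1,M_2)\ge V(q_{12}',s)$ for any $s\in S$, which gives A1.

In case (ii), (c) shows that \eqref{eq:chain} is at least $h(a_1,a_2)=\inf_{s\in S}V(q_{12}',s)$, which is A1.
\end{proof}

\subsection{The conditions on the gains}

The proof is now complete. The rest of this section explains why the theorem has two cases.

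\textbf{Non-increasing gains.} If (i) holds and (c) is imposed on all of $\R_+$, as it is in \cite{AF}, then
\begin{equation}
\label{eq:vacuous}
x\le g(\gamma_i(x))\le g(\gamma_i(0))<\infty\quad\text{for all }x\ge0,
\end{equation}
which is impossible. This is why we impose (c) only up to $M_i$. The hypotheses of case~(i) can then be met. For instance, take four copies of a system with one state, one label and a self-loop, with $h=\max$, $g$ the identity, and $V_{13},V_{24},\gamma_1,\gamma_2$ all equal to $1$.

Case~(i) is still restrictive: the proof shows that $V=h(M_1,M_2)$ wherever the nominal loop can move. It does, however, cover the linear gains constructed in \cite[Thm.~4.2]{AF}, although these are non-decreasing.

\begin{corollary}
\label{cor:linear}
Suppose $0<M_i<\infty$, and let $m_1=\inf V_{13}$ and $m_2=\inf V_{24}$. For the gains $\gamma_i(x)=m_ix/M_i$, Theorem~\ref{thm:main} holds without assuming (i) or (ii).
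\end{corollary}

\begin{proof}
Replace $\gamma_i$ by the constant $m_i$. Then \eqref{eq:gamma} holds because $u_i\ge m_i$. Condition (c) for the linear gain at $x=M_i$ reads $g(m_i)\ge M_i$, which is (c) for the constant gain. Apply case~(i).
\end{proof}

\textbf{General gains.} Case~(ii) places no restriction on the shape of the $\gamma_i$. Its condition holds if some response attains both $a_1$ and $a_2$, and in particular if the response is unique. It also holds if $h$ is continuous and $S(e)$ is a product of a subset of $Q_3$ and a subset of $Q_4$, since $q_3'$ and $q_4'$ can then be chosen separately to approach $a_1$ and $a_2$.

For identity gains, the condition in (ii) is equation (12) of \cite{AF}, which is inferred there from continuity and compactness. The next result shows that it does not follow from them, and that the conclusion can fail without it.

\begin{prop}
\label{prop:example}
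Let $P\subset\R_+^2$ be a finite set whose two projections $X$ and $Y$ both contain $0$. There are finite OMTS and STAS functions $V_{13},V_{24}$, with $S(e)=P$ for every $e$, that satisfy \eqref{eq:g}, \eqref{eq:gamma} and (a)--(c) for $h=\max$ and $g=\gamma_1=\gamma_2=\mathrm{id}$, and for which the following are equivalent: $V$ is a $\tau$-STAS function; (ii) holds; $(0,0)\in P$.
\end{prop}

\begin{proof}
Let $\Sigma_u$ be a single point, and identify $\Sigma$ with $\Sigma_\chi=P$. Put distinct labels at distance $1$, and take $\tau_{13}=\tau_{24}=1$, so that any label may answer any other. Each port map returns the label of its transition. Thus two transitions are compatible exactly when their labels agree.

Let $T_1$ and $T_2$ have the single state $0$, with a self-loop for every label. Let $Q_3=X$ and $Q_4=Y$. The label $(x,y)$ takes every state of $T_3$ to $x$ and every state of $T_4$ to $y$. Each system starts at $0$ and outputs its state in $\R$, and $\tilde h=\max$. Set $V_{13}(0,x)=x$ and $V_{24}(0,y)=y$, which are the output distances.

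Each of $T_3,T_4$ can always move to $0$, so $u_1=u_2=0$. Hence $V_{13}$ and $V_{24}$ are STAS functions and \eqref{eq:g} holds. Also $S(e)=P$, so $a_1=a_2=0$ and \eqref{eq:gamma} holds. Conditions (a)--(c) hold with equality. Since $V$ vanishes at $q_{34}=(0,0)$, both A1 and (ii) are equivalent to $\min_{(x,y)\in P}\max(x,y)=0$, that is, to $(0,0)\in P$.
\end{proof}

For $P=\{(0,1),(1,0)\}$, each derived component can match its nominal component exactly, but the two need different labels to do so. All the state spaces are finite, so the continuity and compactness assumptions of \cite{AF} hold, as does $\gamma_i(x)\le x\le g(x)$. Therefore \cite[Thm.~4.1]{AF} cannot be repaired just by taking the gains to be non-decreasing functions on $\R_+$.

\section{Related works}

The closest work is \cite{AF}, which contains the only earlier proof of the theorem that we know. The OMTS model, the form of $V$ and the gain conditions come from there. So does the use of A1, \eqref{eq:g} and \eqref{eq:gamma} to begin the estimate. Our change is to apply distributivity immediately and for a single transition, which removes the steps (11) and (12) of \cite{AF} and the exchange of $g$ with a supremum and an infimum.

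Approximate simulation of metric transition systems is due to Girard and Pappas \cite{GP}. The version with a distance on labels, and its simulation functions, are due to Julius and Pappas \cite{JP}. Small-gain constructions of Lyapunov functions appear in \cite{JMW}, and analogues for bisimulation and simulation functions of differential equations in \cite{G,RZ}. Arguing one transition at a time is standard for simulation relations; see for example \cite{SJZG}. Both \cite{JP} and \cite{SJZG} allow the composition itself to be approximate. Here the interconnection is exact, and Proposition~\ref{prop:example} is an instance of the mismatch between components that approximate composition is designed to absorb.

\section{Conclusions}

The small-gain theorem of \cite{AF} follows from the chain \eqref{eq:chain} and monotonicity, with no topological assumptions. The same chain gives the conclusion for gains of any shape when the component errors can be minimized jointly, and this condition cannot be dropped. Our results concern the construction of STAS functions. For the further step from STAS functions to conformance, where attainment of infima does matter, we refer to \cite{JP,AF}. A natural next task is to identify classes of hybrid systems in which joint minimization can be checked.

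\end{document}
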